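\documentclass[11pt]{article}

\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\title{Equilibria of Continuous Neighbourhood Balancing Games\\ by Linear Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Auger, Cohen and Lobstein deduced from Brouwer's fixed point theorem that every nonatomic neighbourhood balancing game with continuous costs has an equilibrium. We give a one-page proof that assumes no fixed point theorem and no substitute for one. It rests on polynomial approximation, the extraction of one convergent subsequence, and the fact that a real matrix of odd order has a real eigenvalue. Brouwer's theorem for the simplex follows in three lines.
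\end{abstract}

\section{Introduction}

A train is waiting at a terminus, and a crowd enters the platform from one end. Everybody hopes for a quiet journey, and the noise in a carriage depends on how full it is and on how full the other carriages are. In front of each door, a traveller has only one question to answer: should I get in here, or is there a better carriage further on? Can the crowd split so that, when the train leaves, nobody regrets their answers?

\medskip
With two carriages and continuously varying noise, the intermediate value theorem says that it can. With more carriages, one usually calls on a fixed point theorem. We shall see that it is enough to write one polynomial equation of odd degree for each decision.

\subsection{The model and the result}

In a \emph{Neighbourhood Balancing Game} (NBG), introduced by Auger, Cohen and Lobstein~\cite{ACL}, a continuum of players is spread over finitely many resources, and the cost of each resource may depend on the whole distribution. The general existence theorem of~\cite[Subsection~3.2]{ACL} says that, if the costs are continuous, then some distribution uses only resources of minimum cost. We give a new proof of this theorem under exactly the same hypothesis.

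The idea is that, for large odd $d$, the real $d$-th root of a nonzero number is close to its sign. A rule of the form ``take $y_i=1$ if $p_i(\y)>0$, and $y_i=-1$ if $p_i(\y)<0$'' can therefore be imitated by the equations
\[
y_i^{\,d}=p_i(\y).
\]
If the $p_i$ are polynomials of degree less than $d$, these equations have a real solution for a reason that belongs to linear algebra. The same large exponent thus makes the system solvable and makes its solutions behave like best responses.

\subsection{State of the art}

General NBGs are also known as single-population games, and the existence of equilibria for continuous costs is classical~\cite{Schmeidler,Sandholm}. The proof in~\cite{ACL} applies Brouwer's theorem to a map modelled on that of Nash~\cite{Nash}. There are still shorter deductions from the Knaster--Kuratowski--Mazurkiewicz lemma~\cite{KKM} and from the Hartman--Stampacchia theorem~\cite{HS}. In each case the difficulty lies in the quoted result, since the existence theorem gives back Brouwer's theorem at once (Corollary~\ref{cor:brouwer}). We therefore compare complete arguments, including the proof of whichever of these results is used.

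\medskip
Such arguments can be combinatorial, through Sperner's lemma~\cite{Sperner,KKM} or later elementary variants~\cite{TS,PV}. They can also be analytic, through integrals of Jacobian determinants~\cite{Milnor,Rogers,Lax}.

The work closest to ours is algebraic. Knebusch~\cite{Knebusch} and Arason and Pfister~\cite{AP} gave algebraic proofs of the Borsuk--Ulam theorem for polynomial maps. Polynomial approximation extends it to continuous maps, and Brouwer's theorem follows. In the expositions of Sjogren~\cite{Sjogren} and of Goel, Patil and Verma~\cite{GPV}, the main step is the real B\'ezout theorem~\cite{Behrend}: any $m$ real forms of odd degree in $m+1$ variables have a common nontrivial real zero. It is proved there with resultants or Hilbert functions.

\medskip
We borrow from this line of work the idea of combining odd degrees with approximation, and our individual tools are also known. Lemma~\ref{lem:odd} is a special case of the real B\'ezout theorem; see also~\cite{BS} on real points of finite algebras. Its proof joins a standard Gr\"obner basis count~\cite{CLO}, the description of solutions by eigenvalues (Stickelberger's theorem, see~\cite{GPV}), and Derksen's kernel-and-image argument for commuting operators~\cite{Derksen}. The statement of Lemma~\ref{lem:sign} is essentially the Hartman--Stampacchia theorem for a cube, its proof is a penalty method, and formula~\eqref{eq:split} is the usual stick-breaking parametrization of the simplex.

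What we have not found in earlier work is the use of the systems $y_i^{\,d}=p_i(\y)$ with $d\to\infty$. They remove the need for both the general B\'ezout theorem and the Borsuk--Ulam theorem, and the algebra that remains takes two paragraphs. None of the results cited in this subsection is assumed below.

\subsection{Outline of the paper}

Section~\ref{sec:model} recalls the games and illustrates the method on two resources. Section~\ref{sec:equi} contains the whole proof, in Subsection~\ref{sub:existence}. It then derives Brouwer's theorem and compares the proof with earlier ones.

\section{Neighbourhood Balancing Games}\label{sec:model}

\subsection{General model}

We keep the terminology of~\cite{ACL}. The resources, called \emph{vertices}, are the elements of $[n]=\{1,\dots,n\}$, where $n\geq1$. For $r>0$, the \emph{mass distributions} of total mass $r$ form the simplex
\[
\Delta_r(n)=\Big\{\x\in\R^n : x_i\geq 0 \text{ for all } i,\ \sum_i x_i=r\Big\}.
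\]
An NBG is a triple $(n,r,C)$, where $C=(C_i)_{i\in[n]}$ lists the \emph{cost functions} $C_i:\Delta_r(n)\to[0,\infty)$. Vertex $i$ is \emph{charged} in $\x$ when $x_i>0$. A distribution $\x^*$ is an \emph{equilibrium} when every charged vertex has minimum cost:
\[
x_i^*>0\ \Longrightarrow\ C_i(\x^*)\leq C_j(\x^*)\qquad\text{for all } i,j\in[n].
\]

\subsection{A first example: two resources}

Take the two-commodity dilemma of~\cite{ACL}, with $r=1$, $C_1(\x)=4x_1x_2$ and $C_2(\x)=x_1$. Write $\x=(\frac{1+y}2,\frac{1-y}2)$ with $y\in[-1,1]$. The advantage of vertex $1$ over vertex $2$ is
\[
F(y)=C_2(\x)-C_1(\x)=\tfrac12(1+y)(2y-1).
\]
Being an equilibrium means that $y=1$ if $F(y)>0$, and that $y=-1$ if $F(y)<0$.

For every odd $d\geq3$, the equation $y^d=F(y)$ has odd degree, hence a real root. Suppose that such roots converge to $y^*\in[-1,1]$ as $d\to\infty$. If $F(y^*)\neq0$, the relation $y=\sqrt[d]{F(y)}$ forces $y^*$ to be the sign of $F(y^*)$. So $y^*$ is one of the three equilibria $-1$, $\frac12$, $1$. The general proof follows the same plan with $n-1$ unknowns.

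\section{Equilibria}\label{sec:equi}

Apart from elementary algebra, this section takes three textbook facts for granted:
\begin{itemize}
\item an endomorphism of a real vector space of odd dimension has a real eigenvalue, since its characteristic polynomial has odd degree;
\item a continuous real function on a closed cube of $\R^m$ is a uniform limit of polynomials (Weierstrass);
\item a bounded sequence in $\R^m$ has a convergent subsequence (Bolzano--Weierstrass).
\end{itemize}

\subsection{Existence of equilibria}\label{sub:existence}

\begin{theorem}[\cite{ACL}]\label{th:main}
Every NBG $(n,r,C)$ whose cost functions are continuous has an equilibrium.
\end{theorem}

\noindent We need two lemmas. The first solves the polynomial equations, and the second lets their degree grow.

\begin{lemma}\label{lem:odd}
Let $d$ be an odd positive integer, and let $p_1,\dots,p_m\in\R[Y_1,\dots,Y_m]$ have total degree less than $d$. Then some $\y\in\R^m$ satisfies $y_i^{\,d}=p_i(\y)$ for all $i\in[m]$.
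\end{lemma}

\begin{proof}
Put $g_i=Y_i^d-p_i$ and consider the products
\begin{equation}\label{eq:basis}
\prod_{i=1}^m Y_i^{a_i}g_i^{\,b_i},\qquad 0\leq a_i<d,\quad b_i\geq 0 .
\end{equation}
Such a product equals $\prod_i Y_i^{a_i+db_i}$ plus terms of smaller total degree. By Euclidean division, each monomial is the leading term of exactly one product. The products are thus obtained from the monomials by a unitriangular change of basis, and they form a basis of $\R[Y_1,\dots,Y_m]$. Multiplying~\eqref{eq:basis} by $g_i$ raises $b_i$ by one, so the ideal $(g_1,\dots,g_m)$ is the span of the products in which some $b_i$ is nonzero. Hence the algebra
\[
A=\R[Y_1,\dots,Y_m]/(g_1,\dots,g_m)
\]
has dimension $d^m$, which is odd.

Among the ideals of $A$ of odd dimension ($A$ is one of them), let $W$ have the least dimension. For each $i$, multiplication by $Y_i$ on $W$ has a real eigenvalue $y_i$. The kernel and the image of multiplication by $Y_i-y_i$ on $W$ are ideals of $A$, and their dimensions add up to $\dim W$. The image is smaller than $W$, so its dimension is even. The kernel then has odd dimension, so it is all of $W$. Thus each $Y_i$ acts on $W$ as the scalar $y_i$, and $g_i$ acts as the scalar $g_i(\y)$. Since $g_i$ is zero in $A$ and $W\neq\{0\}$, we get $g_i(\y)=0$.
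\end{proof}

\begin{lemma}\label{lem:sign}
Let $F_1,\dots,F_m:\R^m\to\R$ be continuous. Then there is $\y^*\in\R^m$ such that, for all $i\in[m]$,
\[
F_i(\y^*)>0\ \Longrightarrow\ y_i^*=1
\qquad\text{and}\qquad
F_i(\y^*)<0\ \Longrightarrow\ y_i^*=-1 .
\]
\end{lemma}

\begin{proof}
Write $\|\y\|=\max_i|y_i|$. Given an integer $k\geq1$, choose polynomials $p_i$ within $1/k$ of $F_i$ on $[-2,2]^m$. Let $D$ bound their degrees, and choose $L$ such that $|p_i(\y)|\leq L\|\y\|^D$ for all $i$ whenever $\|\y\|\geq1$. Take an odd integer $d_k>\max(k,D)$ with $2^{d_k-D}>L$, and let $\y^{(k)}$ be a solution given by Lemma~\ref{lem:odd} for $d=d_k$.

If $\|\y^{(k)}\|>2$, then $\|\y^{(k)}\|^{d_k}=\max_i|p_i(\y^{(k)})|\leq L\|\y^{(k)}\|^D$, against the choice of $d_k$. Hence $\y^{(k)}\in[-2,2]^m$, and
\[
\Big|\big(y_i^{(k)}\big)^{d_k}-F_i\big(\y^{(k)}\big)\Big|\leq \frac1k\qquad\text{for all } i .
\]
Along a subsequence, $\y^{(k)}$ tends to some $\y^*$, and so $(y_i^{(k)})^{d_k}$ tends to $F_i(\y^*)$. Now take real $d_k$-th roots. Since $d_k$ is odd and tends to infinity, $y_i^{(k)}$ tends to $1$ if $F_i(\y^*)>0$, and to $-1$ if $F_i(\y^*)<0$.
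\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The case $n=1$ is trivial, so let $n\geq2$. For $\y\in\R^{n-1}$, set $t_i=\min(1,\max(0,y_i))$ for $i<n$, and $t_n=1$. Send the mass $r$ past the vertices $1,\dots,n$ in order, leaving at vertex $i$ the fraction $t_i$ of the mass that reaches it. As $t_n=1$, nothing is left over. We obtain a distribution $\x(\y)\in\Delta_r(n)$, continuous in $\y$, with
\begin{equation}\label{eq:split}
x_i(\y)=r\,t_i\prod_{j<i}(1-t_j).
\end{equation}
The advantage of stopping at a vertex $i<n$ is the continuous function
\[
F_i(\y)=\min_{j>i}C_j\big(\x(\y)\big)-C_i\big(\x(\y)\big).
\]
Let $\y^*$ be given by Lemma~\ref{lem:sign}, and put $\x^*=\x(\y^*)$. Let $\ell$ be the last vertex of minimum cost in $\x^*$, and let $i$ be any vertex with $C_i(\x^*)>C_\ell(\x^*)$.
\begin{itemize}
\item If $i<\ell$, then $F_i(\y^*)<0$, so $t_i=0$: nobody stops at $i$.
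\item If $i>\ell$, then $F_\ell(\y^*)>0$ by the choice of $\ell$, so $t_\ell=1$: nobody goes beyond $\ell$.
\end{itemize}
In both cases $x_i^*=0$ by~\eqref{eq:split}. Every charged vertex therefore has minimum cost.
\end{proof}

\noindent\textbf{Remark.} The proof does not use the nonnegativity of the costs. Continuity, however, cannot simply be dropped: see~\cite[Subsection~3.3]{ACL}.

\subsection{Equilibria and fixed points}

The following standard reduction shows that any complete proof of Theorem~\ref{th:main} is also a proof of Brouwer's theorem.

\begin{corollary}[Brouwer]\label{cor:brouwer}
Every continuous map $f:\Delta_1(n)\to\Delta_1(n)$ has a fixed point.
\end{corollary}

\begin{proof}
Let $\x^*$ be an equilibrium for the nonnegative costs $C_i(\x)=1+x_i-f_i(\x)$. If $f(\x^*)\neq\x^*$, then $x_i^*>f_i(\x^*)$ and $x_j^*<f_j(\x^*)$ for some $i,j$, since both vectors have sum $1$. Then $i$ is charged and $C_i(\x^*)>1>C_j(\x^*)$, a contradiction.
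\end{proof}

\subsection{Summary}

The table lists what each route has to establish before its short final application to the game.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|p{3.7cm}|p{10.4cm}|}
\hline
Route & Steps to be proved\\
\hline\hline
Sperner's lemma \cite{Sperner,KKM} & Arbitrarily fine triangulations and their incidence properties; a parity count, by induction on the dimension; a limit.\\
\hline
No-bullying lemma \cite{PV} & Three lemmas classifying neighbouring configurations; a path-following argument; a replication step; diameter estimates on a grid; a limit.\\
\hline
Jacobians \cite{Milnor,Rogers,Lax} & An integral identity for Jacobian determinants; a no-retraction or similar theorem; smoothing; the passage to fixed points.\\
\hline
Real B\'ezout \cite{Sjogren,GPV} & Real zeros of arbitrary systems of odd forms; the Borsuk--Ulam theorem, by approximation; the passage to fixed points.\\
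\hline
This paper & One change of basis and one use of the rank--nullity formula (Lemma~\ref{lem:odd}); approximation and a limit (Lemma~\ref{lem:sign}).\\
\hline
\end{tabular}
\end{center}

The combinatorial proofs of~\cite{TS,PV} have fewer prerequisites than ours, as they use neither polynomial approximation nor eigenvalues. In exchange for these two textbook facts, the present proof has no combinatorial structure to build, no boundary configurations to classify, and no derivative or integral to compute. The parity count is reduced to the observation that $d^m$ is odd.

\begin{thebibliography}{99}\small

\bibitem{AP} J.~K. Arason and A.~Pfister. Quadratische Formen \"uber affinen Algebren und ein algebraischer Beweis des Satzes von Borsuk--Ulam. \emph{J. Reine Angew. Math.} 331 (1982), 181--184.

\bibitem{ACL} D.~Auger, J.~Cohen and A.~Lobstein. Nonatomic non-cooperative neighbourhood balancing games. \emph{Fundamenta Informaticae} 191, no.~3--4 (2024).

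\bibitem{Behrend} F.~Behrend. \"Uber Systeme reeller algebraischer Gleichungen. \emph{Compositio Math.} 7 (1940), 1--19.

\bibitem{BS} S.~B\"ottger and U.~Storch. On Euler's proof of the fundamental theorem of algebra. \emph{J. Indian Inst. Sci.} 91, no.~1 (2011).

\bibitem{CLO} D.~Cox, J.~Little and D.~O'Shea. \emph{Ideals, Varieties, and Algorithms}. Springer, 4th edition, 2015.

\bibitem{Derksen} H.~Derksen. The fundamental theorem of algebra and linear algebra. \emph{Amer. Math. Monthly} 110 (2003), 620--623.

\bibitem{GPV} K.~Goel, D.~P. Patil and J.~Verma. Nullstellens\"atze and applications. arXiv:1809.02818, 2018.

\bibitem{HS} P.~Hartman and G.~Stampacchia. On some non-linear elliptic differential-functional equations. \emph{Acta Math.} 115 (1966), 271--310.

\bibitem{KKM} B.~Knaster, C.~Kuratowski and S.~Mazurkiewicz. Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. \emph{Fund. Math.} 14 (1929), 132--137.

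\bibitem{Knebusch} M.~Knebusch. An algebraic proof of the Borsuk--Ulam theorem for polynomial mappings. \emph{Proc. Amer. Math. Soc.} 84 (1982), 29--32.

\bibitem{Lax} P.~D. Lax. Change of variables in multiple integrals. \emph{Amer. Math. Monthly} 106 (1999), 497--501.

\bibitem{Milnor} J.~Milnor. Analytic proofs of the ``hairy ball theorem'' and the Brouwer fixed point theorem. \emph{Amer. Math. Monthly} 85 (1978), 521--524.

\bibitem{Nash} J.~Nash. Non-cooperative games. \emph{Ann. of Math.} 54 (1951), 286--295.

\bibitem{PV} H.~Petri and M.~Voorneveld. No bullying! A playful proof of Brouwer's fixed-point theorem. \emph{J. Math. Econom.} 78 (2018), 1--5.

\bibitem{Rogers} C.~A. Rogers. A less strange version of Milnor's proof of Brouwer's fixed-point theorem. \emph{Amer. Math. Monthly} 87 (1980), 525--527.

\bibitem{Sandholm} W.~H. Sandholm. \emph{Population Games and Evolutionary Dynamics}. MIT Press, 2010.

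\bibitem{Schmeidler} D.~Schmeidler. Equilibrium points of nonatomic games. \emph{J. Statist. Phys.} 7 (1973), 295--300.

\bibitem{Sjogren} J.~A. Sjogren. Homogeneous systems and Euclidean topology. arXiv:1708.00985, 2017.

\bibitem{Sperner} E.~Sperner. Neuer Beweis f\"ur die Invarianz der Dimensionszahl und des Gebietes. \emph{Abh. Math. Sem. Univ. Hamburg} 6 (1928), 265--272.

\bibitem{TS} Y.~Takeuchi and T.~Suzuki. An easily verifiable proof of the Brouwer fixed point theorem. arXiv:1109.4604, 2011.

\end{thebibliography}

\end{document}
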